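\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\iv}[1]{[\![#1]\!]}

\title{How Much Can a Referee Help?\\ Ranking Predictors via Windowed Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic predictors are usually compared by giving each one a score, an
average loss over a stream of items. For open-ended streams, Madani (2024) scores
with a bounded log-loss, assisted by a \emph{referee} that counts recent items. We
ask how far any scheme of this kind can be improved. The stream is iid, the
predictions are fixed, and their positive probabilities are at least a small
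threshold $\eps$. A rule may be any function of a prediction and a window of $n$
observations. Its \emph{ranking factor} measures how much farther from the truth,
in squared Hellinger distance, a prediction can be while scoring as well in
expectation as a rival. We prove that the best factor is
$(1+o(1))\ln\frac{1}{\eps n^2}$ as $\eps n^2\to0$, and that a window of order
$\eps^{-1/2}$ is necessary and sufficient for a constant factor. The lower bound
covers improper rules and rules with arbitrarily large values. We also find the
price of bounding the loss. If losses lie in $[0,1]$ and the worse prediction must
lose by more than $\gamma$ times its squared distance, where $0<\gamma\le\eps^4$,
then $n^2$ is replaced by $n\min\{n,\ln(1/\gamma)\}$. In both cases the upper bound
is attained with a referee that reports only the count of the current item.
\end{abstract}

\section{Introduction}

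A learner that outputs probabilities is rarely exactly right. Most evaluations
therefore choose between predictors that are all wrong, to different degrees, and
they must do so without access to the true probabilities. The common practice is
to compute one number per predictor and prefer the smallest. Propriety of the
scoring rule ensures that the truth would win, were it among the candidates. It
does not ensure that a nearly correct predictor beats a poor one.

The issue arises in Madani's study of space-bounded predictors on open-ended
streams \cite{madani}. There, a predictor is responsible only for \emph{salient}
items, those with probability at least a threshold $p_{min}$, which we write as
$\eps$. On synthetic streams, predictors are judged by how often they deviate from
the truth by more than a given ratio. On real streams, a bounded log-loss stands
in for this measure. The loss consults a \emph{referee}, which counts past
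occurrences of the current item, for instance in a window of length $1/\eps$, to
decide whether it is noise. Madani shows that, with an idealized referee, the loss
is nearly proper. He also considers comparing predictors in pairs, and sets that
option aside in favor of one score per predictor.

A referee changes what a score can measure. Without one, the expected loss is
linear in the true distribution. With a window of $n$ observations, it can be any
polynomial of degree $n$, and the rule can see how often items repeat. How much
does this help in ranking imperfect predictors, and how long must the window be?

We answer this in the setting of Madani's propriety analysis: an iid stream and
fixed predictions whose positive probabilities are at least $\eps$. Say that a
rule has \emph{ranking factor} $C$ if it always prefers, in expectation, a
prediction that is more than $C$ times closer to the truth in squared Hellinger
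distance. Theorem~\ref{thm:main} has the following consequences as $\eps\to0$.
\begin{itemize}
\item (Arbitrary rules) With a window $n\approx\eps^{-x}$, for fixed $0\le x<1/2$,
the best factor is $(1-2x+o(1))\ln(1/\eps)$. A constant factor is possible exactly
when $n=\Omega(\eps^{-1/2})$. This is far shorter than the time needed to see a
given item of probability $\eps$ even once.
\item (Bounded rules) Suppose that losses lie in $[0,1]$ and that the preference
must have a margin of $\eps^4$ (Definition~\ref{def:faithful}). Then the best
factor is $(1-x+o(1))\ln(1/\eps)$ for fixed $0\le x<1$. A constant factor is
possible exactly when $n=\Omega\bigl(1/(\eps\ln(1/\eps))\bigr)$, so a window of
length $1/\eps$ is within a logarithmic factor of the shortest possible. The
theorem covers every smaller margin too.
\item (Counting suffices) The upper bounds use only the count of the current item
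in the window. The lower bounds allow the rule to use the whole window and the
whole prediction.
\end{itemize}
The main difficulty is the lower bound for arbitrary rules. It is not enough to
make two situations statistically close, because a rule with large values can
magnify any remaining difference. We cancel the expected losses exactly, and
control the rare failures of the construction by a polarization argument.

Section~\ref{sec:prelim} gives the setting and states the theorem.
Section~\ref{sec:ladder} builds a good and a poor prediction that look alike on
single observations, and Section~\ref{sec:hide} hides their difference from a
referee. Section~\ref{sec:rule} presents the matching rule, and
Section~\ref{sec:related} discusses earlier work. The longer proofs are in the
appendices.

\section{Preliminaries: Problem Setting, Notation, and Main Result}
\label{sec:prelim}

\begin{table}[t]\centering
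\begin{tabular}{|l|l|}\hline
$P$; $W,W'$ & the true semi-distribution; two predictions\\\hline
$\eps$ & the least positive probability allowed in a prediction\\\hline
$n$, $\gamma$ & the window length and the margin\\\hline
$S$, $L(W|P)$ & a scoring rule and its expected loss\\\hline
$H(P,W)$, $\dev_d(P,W)$ & squared Hellinger distance; deviation rate at ratio $d$\\\hline
$\iv{\cdot}$, $\ln^+x$ & the Iverson bracket; $\max\{0,\ln x\}$\\\hline
\end{tabular}
\caption{The main notation.}
\end{table}

\subsection{Semi-distributions and Distances}

We use the terminology of \cite{madani}. Items come from a countably infinite set.
A \emph{semi-distribution} (SD) is a nonnegative function on items with finite
support and sum at most $1$. It is a \emph{distribution} if the sum is $1$, and we
call it \emph{salient} if all its positive values are at least $\eps$. Predictions
are salient SDs.

A draw from an SD $P$ is item $i$ with probability $P(i)$. With the remaining
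probability $u(P)$ it is a noise item, which never recurs and has probability $0$
under every prediction. The naming of noise items will not matter: our lower
bounds use no noise, and our rule tests observations only for equality.

We measure error by
\[
H(P,W):=\sum_i\bigl(\sqrt{P(i)}-\sqrt{W(i)}\bigr)^2 .
\]
Recall that $\sqrt H$ is a metric and that $H(P,W)\le\|P-W\|_1$. For a
distribution $P$ and a ratio $d>1$, the expected value of Madani's deviation rate
on observed items is
\[
\dev_d(P,W):=\sum_iP(i)\,\iv{W(i)\notin[P(i)/d,\ dP(i)]}.
\]

\subsection{Rules with a Referee}

A \emph{rule with window $n$} is any real-valued function $S(W;o_1,\dots,o_n)$ of a
prediction and $n$ observations. We think of $o_n$ as the current item and of the
others as the referee's history. The expected loss is
\[
L(W|P):=\E\,S(W;o_1,\dots,o_n),\qquad o_1,\dots,o_n\text{ drawn iid from }P.
\]
This is the long-run average loss of the fixed prediction $W$ as the window slides
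along the stream. Thus a longer stream cannot repair a wrong ordering of the
expected losses. Madani's bounded log-loss with a sliding-window referee is one
such rule.

\begin{defn}[faithful ranking]\label{def:faithful}
Let $C\ge1$ and $\gamma\ge0$. A rule is \emph{$(C,\gamma)$-faithful} if, for every
SD $P$ and all predictions $W,W'$,
\[
H(P,W')>C\,H(P,W)\quad\Longrightarrow\quad L(W'|P)-L(W|P)>\gamma\,H(P,W').
\]
When $\gamma>0$ we also require the rule to take values in $[0,1]$. When
$\gamma=0$ its values are unrestricted. Let $C^*(\eps,n,\gamma)$ be the infimum of
the $C\ge1$ for which some rule with window $n$ is $(C,\gamma)$-faithful.
\end{defn}

Taking $W=P$ shows that a faithful rule is strictly proper on salient SDs.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,\eps_0>0$ such that the following holds. Let
$0<\eps\le\eps_0$, $n\ge1$ and $0\le\gamma\le\eps^4$. Put
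\[
m:=\min\{n,\lceil\ln(1/\gamma)\rceil\}\quad(m:=n\text{ if }\gamma=0),\qquad
\Lambda:=\ln^+\frac1{\eps nm}.
\]
Then
\[
\Lambda-25\ln(1+\Lambda)-c_0\ \le\ C^*(\eps,n,\gamma)\ \le\ \Lambda+16 .
\]
The lower bound holds even if $P$ is restricted to salient distributions. The
upper bound is achieved by a rule that depends only on $W$, on $W(o_n)$, and on a
count of the occurrences of $o_n$ in the window.
\end{theorem}

Since $C^*\ge1$, we have $C^*=\Theta(1+\Lambda)$ throughout this range, and
$C^*=(1+o(1))\Lambda$ as $\Lambda\to\infty$. The statements in the introduction are
the cases $\gamma=0$ and $\gamma=\eps^4$.

\section{Ladders: Two Predictions That Score Alike}
\label{sec:ladder}

We begin with a distribution that has equal mass at each of many probability
scales, as in Zipf's law. One prediction is exact, except that it misses one block
of items. The other places almost every item one scale too low.

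\begin{defn}[ladder]
Take integers $K_1>\dots>K_J\ge1$, and put $K_0:=K_J$, $\mu:=1/(J+1)$ and
$v_j:=\mu/K_j$. Choose disjoint sets of items $B_0,\dots,B_J$ (blocks) and
$D_2,\dots,D_J$ (decoys), with $|B_j|=K_j$ and $|D_j|=K_{j-1}-K_j$. Let $U$ be
their union. The \emph{ladder} consists of three SDs that vanish outside $U$:
\[
\begin{array}{c|cccc}
 & B_0 & B_1 & B_j\ (j\ge2) & D_j\\\hline
P^* & v_J & v_1 & v_j & 0\\
W & 0 & v_1 & v_j & 0\\
W' & v_J & 0 & v_{j-1} & v_{j-1}
\end{array}
\]
\end{defn}

Here $P^*$ is a distribution, and all three are salient when $v_1\ge\eps$.

\begin{lemma}[properties of a ladder]\label{lem:ladder}
The prediction $W'$ is obtained from $W$ by permuting $U$. For $o$ drawn from $P^*$,
both $W(o)$ and $W'(o)$ are uniform on $\{0,v_1,\dots,v_J\}$. Moreover,
\[
H(P^*,W)=\mu,\qquad H(P^*,W')=R\mu,\qquad
R:=1+2\sum_{j=2}^J\Bigl(1-\sqrt{K_j/K_{j-1}}\Bigr).
\]
\end{lemma}

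\begin{proof}
For $1\le j\le J$, each prediction takes the value $v_j$ on exactly $K_j$ items.
Every block has $P^*$-mass $\mu$. These facts give the first two claims. Only $B_0$
contributes to $H(P^*,W)$. In $H(P^*,W')$, block $B_0$ contributes $0$ and $B_1$
contributes $\mu$. For $j\ge2$, both $P^*$ and $W'$ have mass $\mu$ on
$B_j\cup D_j$, which therefore contributes
$2\mu-2K_j\sqrt{v_jv_{j-1}}=2\mu(1-\sqrt{K_j/K_{j-1}})$.
\end{proof}

For example, take the default $\eps=0.01$ of \cite{madani} and
$(K_1,\dots,K_5)=(16,8,4,2,1)$, so that $v_1=1/96$. At $d=1.5$ the deviation rates
of $W$ and $W'$ are $1/6$ and $5/6$. Yet their expected bounded log-losses, under
Madani's perfect noise marker, are equal. Filtering and capping change neither
prediction, no item is marked as noise, and so the loss is the same function of
the probability given to the observed item.

\section{Hiding a Ladder from the Referee}
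\label{sec:hide}

A referee can expose $W'$ under $P^*$, because the items to which $W'$ gives
probability $v_j$ repeat more often than they should. Even a window of two detects
this in expectation. We show that a small perturbation of $P^*$ removes the
evidence, provided that the whole ladder lies sufficiently far below $1/(nm)$.

Given $\delta>0$, call a distribution $P$ \emph{nearby} if it is supported on the
blocks, its positive values are at least $v_1$, and there is a set $I$ of items
with
\begin{equation}\label{eq:nearby}
P^*(I)\ge1-5\delta,\qquad P^*(i)\le P(i)\le\frac{P^*(i)}{1-5\delta}\quad(i\in I).
\end{equation}
Then $\|P-P^*\|_1=2\sum_i\max\{0,P^*(i)-P(i)\}\le10\delta$. A \emph{relabeling}
applies one permutation of $U$ to all of $P,W,W'$. It changes no distance or
deviation rate.

\begin{lemma}[hiding]\label{lem:hide}
Let $1\le m\le n$ be integers. Take a ladder and a number $\delta$ with
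\[
0<\delta\le\min\{\mu,1/100\},\qquad v_1\ge\eps,\qquad v_J\le\frac{\delta^5}{nm}.
\]
Let $S$ be a rule with window $n$.
\begin{enumerate}
\item If $m=n$, there are a nearby $P$ and a relabeling after which
$L(W'|P)\le L(W|P)$.
\item If $S$ takes values in $[0,1]$, there are a nearby $P$ and a relabeling after
which $L(W'|P)\le L(W|P)+2n\delta^{2m}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:hide}. We replace each block by a Poisson
collection of weights, and add heavier items of small total mass so that all
blocks have the same first $m$ moments. When $m=n$, rotating the blocks leaves the
mean of every polynomial of degree $n$ in the weights unchanged, provided that the
polynomial is symmetric within blocks. That rotation turns $W$ into $W'$. The
random weights occasionally fail to give a nearby distribution, and the rule could
be very large on such outcomes. We therefore add at most $n$ further items, chosen
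according to the rule, which bound its largest values in terms of its values on
nearby distributions.

\subsection{The Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
By the choice of $c_0$, we may assume that $\Lambda$ exceeds a large absolute
constant. Set
\[
\delta:=\Lambda^{-5},\qquad b:=\lceil\Lambda\rceil,\qquad
\omega:=\lfloor\log_2(\delta^5e^\Lambda)\rfloor-1,\qquad J:=b\omega+1 .
\]
Then $\Lambda-25\ln\Lambda-2\le\omega\ln2\le\Lambda$ and
$\mu\ge1/(2\Lambda^2)\ge\delta$. Let $N_0:=\lceil\mu nm/(b\delta^5)\rceil$, noting
that the number being rounded is at least $1$. As $K_1,\dots,K_J$ take, in
decreasing order, the numbers
\[
N_0b2^\omega\qquad\text{and}\qquad N_0(b+i)2^a\quad(0\le i<b,\ 0\le a<\omega).
\]
Then $v_J=\mu/(N_0b)$ lies between $\delta^5/(2nm)$ and $\delta^5/(nm)$, and
$v_1=2^{-\omega}v_J\ge e^{-\Lambda}/(nm)=\eps$. So Lemma~\ref{lem:hide} applies.

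The numbers $x_j:=\ln(K_{j-1}/K_j)$, for $2\le j\le J$, are at most $1/b$ and sum to
$\omega\ln2$. Since $2(1-e^{-x/2})\ge x-x^2/4$ for $x\ge0$,
\[
R\ge1+\Bigl(1-\frac1{4b}\Bigr)\omega\ln2\ge\omega\ln2 .
\]
Let $\eta:=\sqrt{10\delta/\mu}=O(\Lambda^{-3/2})$. For every nearby $P$, the triangle
inequality for $\sqrt H$ gives $H(P,W)\le(1+\eta)^2\mu$ and
$H(P,W')\ge(1-\eta)^2R\mu$. Hence, for large $\Lambda$,
\[
H(P,W')>(\Lambda-25\ln\Lambda-3)\,H(P,W),\qquad H(P,W')\ge\delta .
\]
If $m=n$, part 1 of Lemma~\ref{lem:hide} now shows that no rule is
$(\Lambda-25\ln\Lambda-3,\gamma)$-faithful. If $m<n$, then
$m=\lceil\ln(1/\gamma)\rceil$, and $\Lambda>0$ gives $n<1/\eps\le1/\gamma\le e^m$.
Part 2 leads to the same conclusion, because
\[
2n\delta^{2m}\le2e^m\delta^{2m}\le e^{-m}\delta\le\gamma H(P,W').\qedhere
\]
\end{proof}

\subsection{Consequences for Deviation Rates}

With a short window, every rule can fail to prefer a prediction that almost never
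deviates to one that almost always does.

\begin{corollary}
Fix $d>1$, and suppose that $\Lambda=\ln\frac1{\eps n^2}$ is sufficiently large in
terms of $d$. For every rule with window $n$ there are a salient distribution $P$
and predictions $W,W'$ with
\[
\dev_d(P,W)=O_d(1/\Lambda),\qquad \dev_d(P,W')=1-O_d(1/\Lambda),\qquad
L(W'|P)\le L(W|P).
\]
\end{corollary}

\begin{proof}
Take $\kappa:=\lfloor d\rfloor+1$, $\delta:=\Lambda^{-2}$,
$J:=1+\lfloor\log_\kappa(\delta^5e^\Lambda/2)\rfloor$ and
$K_j:=\kappa^{J-j}\lceil\mu n^2/\delta^5\rceil$ for $1\le j\le J$. Then
$\mu=\Theta_d(1/\Lambda)$, and as above $v_J\le\delta^5/n^2$ and $v_1\ge\eps$. Apply
part 1 of Lemma~\ref{lem:hide}. By \eqref{eq:nearby}, the set $I\setminus B_0$ has
$P$-mass at least $1-5\delta-\mu$. On its items of positive probability, $W$ does
not deviate, since $1/(1-5\delta)\le d$, while $W'$ does, since $W'\le P/\kappa$.
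\end{proof}

\section{A Count-Based Rule That Matches the Bound}
\label{sec:rule}

The lower bound suggests dividing the work at a probability $\theta\approx1/(nm)$.
Below $\theta$ we use log-loss. Above $\theta$ we use the referee to estimate a
quantity comparable to the distance itself.

\subsection{Log-Loss for the Small Probabilities}

Fix $\theta\in(0,1]$ and put $\lambda:=\ln^+(\theta/\eps)$. Let
$\psi(w):=\ln^+(\theta/w)$ for $w\ge\eps$, and $\psi(0):=\lambda+4$. With $o$ the
current item, define
\[
S_1:=\psi(W(o))+\sum_i\min\{W(i),\theta\}\ \in[0,\lambda+5].
\]
For $\theta=1$ this is a bounded log-loss plus the allocated mass of $W$. Noise
items contribute $u(P)\psi(0)$ to the mean of $\psi(W(o))$. So, up to a term that
depends only on $P$, the mean of $S_1$ is $\sum_if(P(i),W(i))$, where
\[
f(p,w):=p\,\psi(w)+\min\{w,\theta\}-p\ln^+\frac{\theta}{\max\{p,\eps/4\}}-\min\{p,\theta\}.
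\]

\begin{lemma}[one item under $S_1$]\label{lem:small}
Let $p\in[0,1]$, $w\in\{0\}\cup[\eps,1]$ and $h:=(\sqrt p-\sqrt w)^2$. Then
$0\le f(p,w)\le(\lambda+4)h$. If $\max\{p,w\}\le\theta$, then also $f(p,w)\ge h$.
\end{lemma}

\subsection{The Referee for the Large Probabilities}

The contribution of a large item to $H$ is comparable to $(p-w)^2/(p+w+\theta)$.
Two observations give an unbiased estimate of the numerator. The next lemma deals
with the denominator. Both lemmas of this section are proved in
Appendix~\ref{app:rule}.

\begin{lemma}[estimating a reciprocal]\label{lem:recip}
Let $k,r\ge1$ be integers and $z\ge1/(kr)$. There is a function
$Q_z:\{0,1\}^{k+r-1}\to[-k3^r,k3^r]$ whose mean $q_z(p)$, on iid bits that equal $1$
with probability $p$, satisfies
\[
\tfrac23\le(p+z)\,q_z(p)\le\tfrac43\qquad\text{for all }p\in[0,1].
\]
\end{lemma}

Put $\theta:=1/(kr)$ and $N:=k+r+1$. For $w\in[0,1]$ and $0\le c\le N$, let $G_w(c)$
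be the average of
\[
(x_{N-1}-w)(x_N-w)\,Q_{w+\theta}(x_1,\dots,x_{N-2})
\]
over the strings $x\in\{0,1\}^N$ with $c$ ones. The referee reports the number
$c\ge1$ of occurrences of the current item $o$ among the last $N$ observations,
including the current one. Define
\[
S_2:=\frac Nc\bigl(G_{W(o)}(c)-G_{W(o)}(0)\bigr)+\sum_iG_{W(i)}(0).
\]
We have $|G_w(c)|\le k3^r$ and $|G_w(0)|\le w^2k3^r$, so $|S_2|\le(2N+1)k3^r$.

\begin{theorem}\label{thm:rule}
Let $k,r\ge1$ be integers and $\lambda=\ln^+\frac1{\eps kr}$. The rule $S_1+3S_2$ has
window $k+r+1$. There is a function $\mathcal E$ such that, for every SD $P$ and
every salient SD $W$, its expected loss satisfies
\begin{equation}\label{eq:sandwich}
H(P,W)\le L(W|P)-\mathcal E(P)\le(\lambda+12)\,H(P,W).
\end{equation}
\end{theorem}

\begin{proof}
Let $c_i$ be the count of item $i$ among the $N$ observations. Given $c_i$, the
current item is $i$ with probability $c_i/N$. A noise item contributes nothing to
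the first term of $S_2$, because $G_0(1)=G_0(0)=0$. Therefore
\[
\E S_2=\sum_i\E\,G_{W(i)}(c_i)=\sum_i\bigl(P(i)-W(i)\bigr)^2q_{W(i)+\theta}(P(i)).
\]
Fix an item, with $p=P(i)$, $w=W(i)$ and $h=(\sqrt p-\sqrt w)^2$. By
Lemma~\ref{lem:recip}, its contribution to $3\E S_2$ is between $2$ and $4$ times
\[
\frac{(p-w)^2}{p+w+\theta}=h\,\frac{(\sqrt p+\sqrt w)^2}{p+w+\theta}.
\]
That contribution thus lies in $[0,8h]$, and is at least $h$ when
$\max\{p,w\}>\theta$. Add the bounds of Lemma~\ref{lem:small} and sum over items.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We may assume $n\le\lceil1/\eps\rceil$, since $\Lambda=0$ at that length and a rule
can ignore older observations. For $n\ge3$ take $k:=\lfloor(n-1)/2\rfloor\ge n/4$
and $r:=\lceil m/4\rceil$. Then $N\le n$ and $\lambda\le\Lambda+\ln16<\Lambda+3$. For
$n\le2$ use $S_1$ alone, with $\theta=1$. Then \eqref{eq:sandwich} holds by
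Lemma~\ref{lem:small}, and again $\lambda<\Lambda+3$.

If $H(P,W')>(\lambda+13)H(P,W)$, then \eqref{eq:sandwich} gives
\[
L(W'|P)-L(W|P)\ge H(P,W')-(\lambda+12)H(P,W)>\frac{H(P,W')}{\lambda+13}.
\]
This settles $\gamma=0$. For $0<\gamma\le\eps^4$, we have
$Nk=O(\eps^{-2})=O(\gamma^{-1/2})$, $3^r\le3\gamma^{-1/3}$ and
$\lambda\le\ln(1/\gamma)$. So in both cases the rule takes values in an interval of
length $O(\gamma^{-5/6})$. After rescaling it to $[0,1]$, its margin is
$\Omega(\gamma^{5/6}/\ln(1/\gamma))$, which exceeds $\gamma$ if $\eps_0$ is small enough.
\end{proof}

\section{Related Work}
\label{sec:related}

Semi-distributions with noise, the salience threshold, deviation rates and the
counting referee are all taken from Madani \cite{madani}. His analysis describes
the minimizers of one particular loss under idealized referees. We have instead
studied the order that a loss puts on imperfect predictions, and optimized over
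all rules with a given window.

Losses that see several observations at once were introduced by Casalaina-Martin
et al.\ \cite{multi}. Frongillo, Kimpara and Waggoner \cite{fkw} show that the
divergences exactly implementable from samples of fixed size are polynomials, and
they build losses from unbiased estimators, as we do in $S_2$. Their results
concern exact implementation. Ours concern approximate preservation of order,
which is a much weaker demand on a rule. The rule $S_1$ is a modified Bregman score
of the standard kind \cite{gr}. Lemma~\ref{lem:small} is a variant of the known
comparison between Kullback--Leibler and Hellinger distances under a bounded
likelihood ratio (see, e.g., \cite{bm}), which accounts for the factor
$O(\ln(1/\eps))$ at $n=1$.

Particular scores are known to choose badly among imperfect candidates
\cite{dl,suresh}. Recently, Aiyer et al.\ \cite{aiyer} formalized the evaluation of
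generative models up to an approximation factor, and showed that perplexity does
not evaluate total variation distance in this sense. We are not aware of earlier
work that determines the best ranking factor as a function of window and margin.

The classical remedy is to compare candidates in pairs \cite{lecam,bbs}. For
instance, Suresh \cite{suresh} shows that averaging $(W(o)-W'(o))/(W(o)+W'(o))$
picks the closer of two distributions whenever their values of $H$ differ by a
factor of $12$. Our lower bound is thus a cost of scoring each predictor
separately. It does not depend on allowing unallocated mass. If both ladder
predictions put their missing mass $\mu$ on one fixed item outside $U$, both
distances grow by $\mu$, and the same proof gives a factor $(1/2-o(1))\Lambda$.

Our tools also have precedents. Moment matching and Poisson sampling underlie the
$K/\ln K$ sample bounds for estimating properties of distributions on $K$ items
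\cite{vv,wy}. Our threshold at polynomial margins reflects the same phenomenon.
Interpolation nodes at the squares come from \v Spalek's dual polynomial for OR
\cite{spalek}. Bun, Kothari and Thaler \cite{bkt} use the fast decay of such duals
to discard heavy inputs, and obtain square-root bounds, up to logarithms, on the
approximate degree of distribution testing problems. Bouland et al.\ \cite{bchtv}
prove unbounded-error lower bounds for related problems. In our setting only
differences of scores are constrained, and the polarization step avoids losing a
logarithmic factor in the window length.

\section{Summary and Future Directions}

On iid streams with fixed predictions, a referee with window $n$ can take over the
probability scales above about $1/n^2$, or above $1/(nm)$ when the loss is bounded
and a margin is required. Each factor of $e$ between that level and $\eps$ adds,
to first order, one to the ranking factor, and no rule avoids this. Log-loss
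together with a single count is optimal to first order.

The lower bound is asymptotic. Its constants are too large to say anything at
$\eps=0.01$, and the second-order term is open. We have not determined the optimum
for margins above $\eps^4$. Our model also excludes referees with unlimited
history, and it would be interesting to limit a referee by its memory instead of
its window. Finally, a prediction that adapts to the past should be scored against
the \emph{next} $n$ observations, to keep the window independent of it. The cost of
a distribution change inside that window remains to be studied.

\appendix

\section{Proof of the Hiding Lemma}
\label{app:hide}

Throughout, we use $\delta\le1/100$, $J+1\le1/\delta$ and
\begin{equation}\label{eq:K}
K_j=\mu/v_j\ge nm/\delta^4\qquad(0\le j\le J).
\end{equation}

\subsection{Reducing to Patterns}

Average $S$ over all permutations of $U$, applied to the prediction and the
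observations together, and over all reorderings of the observations. The gap
$L(W'|P)-L(W|P)$ of the averaged rule is the average of the original gaps over all
relabelings. Averaging also preserves the range $[0,1]$. So we may assume that $S$
has both symmetries, and prove the lemma without relabeling.

A \emph{pattern} $\pi$ is a partition of $\{1,\dots,n\}$ with a label in
$\mathbb Z_{J+1}$ on each part. A tuple $\mathbf o$ of $n$ items from the blocks has
a pattern: the parts record which entries are equal, and the labels record their
blocks. Every pattern occurs, by \eqref{eq:K}. By symmetry $S(W;\mathbf o)$ depends
only on the pattern $\pi$ of $\mathbf o$. Call this value $s(\pi)$.

Let $\sigma$ lower all labels by one, modulo $J+1$. Then
$S(W';\mathbf o)=s(\sigma\pi)$. Indeed, let $\mathbf o'$ have pattern $\sigma\pi$. The
two tuples have the same equalities, and $W'(o_t)=W(o'_t)$ for all $t$. As $W'$ is a
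rearrangement of $W$, some permutation of $U$ takes $(W',\mathbf o)$ to
$(W,\mathbf o')$. Put
\[
\Delta(\pi):=s(\sigma\pi)-s(\pi),\qquad M:=\max_\pi|\Delta(\pi)| .
\]

A \emph{configuration} $X$ is a finite collection of points, each with a label in
$\mathbb Z_{J+1}$ and a nonnegative weight. Let $|X|$ be its total weight. Tuples of
points have patterns in the same way. Let $X[\pi]$ be the sum, over $n$-tuples of
points with pattern $\pi$, of the product of the $n$ weights. Then
$\sum_\pi X[\pi]=|X|^n$, so
\[
F(X):=\sum_\pi\Delta(\pi)X[\pi]\qquad\text{satisfies}\qquad|F(X)|\le M|X|^n .
\]
Suppose that $|X|>0$ and that $X$ has at most $K_j$ points of label $j$, for every
$j$. Place these on distinct items of $B_j$ and divide the weights by $|X|$. The
result is a distribution $P_X$ with
\begin{equation}\label{eq:gap}
L(W'|P_X)-L(W|P_X)=F(X)/|X|^n .
\end{equation}

\subsection{Matching the Moments of the Blocks}

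Let $y:=\delta^3/(nm)$ and $y_l:=l^2y$ for $0\le l\le m$. Let $\ell_0,\dots,\ell_m$ be
the Lagrange basis polynomials for these nodes. For $0\le j\le J$ and $1\le l\le m$,
put
\[
\alpha_j:=1/\ell_0(v_j),\qquad\rho_{jl}:=\ell_l(v_j)/\ell_0(v_j).
\]
With $t:=v_j/y\le\delta^2$, we have
$\ell_0(v_j)=\prod_{i=1}^m(1-t/i^2)\in[1-2\delta^2,1]$, so $1\le\alpha_j\le1+\delta$.
The identity $\prod_{1\le i\le m,\,i\ne l}|i^2-l^2|=(m-l)!\,(m+l)!/(2l^2)$ gives
\[
|\rho_{jl}|=\frac{2t}{l^2-t}\cdot\frac{(m!)^2}{(m-l)!\,(m+l)!}
=\frac{2t}{l^2-t}\prod_{i=1}^l\Bigl(1-\frac l{m+i}\Bigr)
\le\frac{4\delta^2}{l^2}e^{-l^2/(2m)}=:\beta_l .
\]
Interpolating $x^{k-1}$ at $x=v_j$ gives
\begin{equation}\label{eq:interp}
\alpha_jv_j^{k-1}-\sum_{l=1}^m\rho_{jl}\,y_l^{k-1}=\iv{k=1}\qquad(1\le k\le m).
\end{equation}

Let $Z$ be the random configuration with the following points of each label $j$,
where all the counts are independent:
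\begin{itemize}
\item a Poisson number of \emph{regular} points of weight $v_j$, with mean
$(1-4\delta)\alpha_jK_j$;
\item for each $1\le l\le m$, a Poisson number of \emph{extra} points of weight
$y_l$, with mean $(1-4\delta)\mu(\beta_l-\rho_{jl})/y_l\ge0$.
\end{itemize}
By \eqref{eq:interp}, for $1\le k\le m$ the expected sum of the $k$th powers of the
weights of label $j$ is
\[
\phi_k:=(1-4\delta)\mu\Bigl(\iv{k=1}+\sum_{l=1}^m\beta_ly_l^{k-1}\Bigr),
\]
which does not depend on $j$. The factorial moments of a Poisson variable are the
powers of its mean. Hence, for any labels $j_1,\dots,j_a$ and exponents
$1\le k_1,\dots,k_a\le m$,
\begin{equation}\label{eq:factorial}
\E\sum\ \prod_{i=1}^a\mathrm{weight}(x_i)^{k_i}=\prod_{i=1}^a\phi_{k_i},
\end{equation}
where the sum is over tuples of distinct points $x_1,\dots,x_a$ of $Z$ with these
labels. The right side does not depend on the labels.

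\subsection{Adding Probes}

For part 2 we take $X:=Z$. For part 1, fix a pattern $\pi^*$ with
$|\Delta(\pi^*)|=M$. Choose $\zeta\in\mathbb Z_{J+1}$ and $A\subseteq\{1,\dots,n\}$
uniformly, independently of each other and of $Z$. For each part $\tau$ of
$\sigma^\zeta\pi^*$, add to $Z$ a \emph{probe} point with the label of that part and
weight $(\delta/n)|\tau\cap A|$. Call the result $X$. There are at most $n$ probes,
and their total weight is at most $\delta$.

Call a pattern \emph{light} if all its parts have size at most $m$. In both parts of
the lemma, $\E X[\sigma\pi]=\E X[\pi]$ for light $\pi$. To see this, split $X[\pi]$
according to which parts are filled by probes. By independence, the mean of each
term is a factor \eqref{eq:factorial} times a probe factor. Neither changes under
$\sigma$, the second because $\zeta$ is uniform. Since $\sigma$ permutes the light
patterns,
\begin{equation}\label{eq:cancel}
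\sum_{\pi\text{ light}}\Delta(\pi)\,\E X[\pi]=0 .
\end{equation}

The probes keep $|F(X)|$ from being small. Fix $Z$ and take $\zeta=0$. Give the probe
of part $\tau$ the weight $\sum_{t\in\tau}\xi_t$, for variables $\xi_1,\dots,\xi_n$. Then
$F$ is a polynomial of degree at most $n$ in $\xi$. Its coefficient of
$\xi_1\cdots\xi_n$ is $n!\,\Delta(\pi^*)$, because only tuples of probes contribute and
$\Delta$ is invariant under reordering. Taking one finite difference in each variable,
\[
\sum_{A\subseteq\{1,\dots,n\}}(-1)^{n-|A|}F(X)=n!\,(\delta/n)^n\,\Delta(\pi^*).
\]
Now $\Pr(\zeta=0)=\mu\ge\delta$ and $n!\ge(n/e)^n$. So in part 1, for every value of $Z$,
\begin{equation}\label{eq:probe}
\E\bigl[\,|F(X)|\ \big|\ Z\,\bigr]\ge\delta\Bigl(\frac{\delta}{2e}\Bigr)^nM .
\end{equation}

\subsection{The Good Event}

Let $T$ be the total weight of the extra points. Let $\G$ be the event that
$T\le\delta$ and that, for every $j$, the number of regular points of label $j$ lies in
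$[(1-5\delta)K_j,(1-2\delta)K_j]$. This event depends only on $Z$.

On $\G$ there are at most $\delta/y=nm/\delta^2$ extra points and at most $n$ probes.
By \eqref{eq:K}, each of these numbers is at most $\delta K_j$, so $P_X$ is defined.
We have $1-5\delta\le|X|\le1$, and every positive weight is at least $v_1$. The items
that carry regular points form a set $I$ satisfying \eqref{eq:nearby}. Thus
\emph{$P_X$ is nearby on $\G$}.

Let $0\le\nu\le1/(2my)=n/(2\delta^3)$. Then
$e^{\nu y_l}-1\le\nu y_le^{l^2/(2m)}$, and so
\begin{equation}\label{eq:mgf}
\ln\E e^{\nu T}\le\sum_{l=1}^m2\beta_l\,\nu\,e^{l^2/(2m)}\le14\delta^2\nu .
\end{equation}
With the largest such $\nu$, Markov's inequality gives
$\Pr(T>\delta)\le e^{-n/(4\delta^2)}$.

The number of regular points of label $j$ has mean between $(1-4\delta)K_j$ and
$(1-3\delta)K_j$. A Poisson variable with mean $a$ differs from $a$ by at least $x$
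with probability at most $2e^{-x^2/(2(a+x))}$. For $x=\delta K_j$ this is at most
$2e^{-\delta^2K_j/2}\le2e^{-n/(2\delta^2)}$. A union bound gives
\[
\Pr(\G^c)\le e^{-n/(4\delta^2)}+(2/\delta)\,e^{-n/(2\delta^2)}
\le2e^{-n/(4\delta^2)}\le\tfrac12 .
\]

The total weight $T'$ of the regular points satisfies
$\ln\E e^{2nT'}\le\sum_jK_j(e^{2nv_j}-1)\le2n(1+\delta)$, because $nv_j\le\delta^5$.
Also $|X|\le T'+T+\delta$. Using \eqref{eq:mgf} with $\nu=2n$,
\[
\E|X|^{2n}\le\E e^{2n(|X|-1)}\le e^{6n\delta}\le2^n .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tail}
\E\bigl[|X|^n;\G^c\bigr]\le\bigl(2e^{-1/(8\delta^2)}\bigr)^n\le\delta^{4n}.
\end{equation}

\subsection{Completing the Proof}

\textbf{Part 1.} Every pattern is light, so $\E F(X)=0$ by \eqref{eq:cancel}. Suppose
that the gap is positive for every nearby $P$. By \eqref{eq:gap}, $F(X)>0$ on $\G$,
and in particular $M>0$. Then \eqref{eq:probe} and \eqref{eq:tail} give
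\[
0=\E F(X)\ge\E\bigl[|F(X)|;\G\bigr]-M\delta^{4n}
\ge M\Bigl(\frac\delta2\Bigl(\frac\delta{2e}\Bigr)^n-\delta^{4n}\Bigr)>0,
\]
a contradiction.

\medskip\noindent
\textbf{Part 2.} Here $M\le1$. On $\G$, every value of $P_X$ is at most
$2y_m=2\delta^3m/n$. So $n$ draws from $P_X$ fail to have a light pattern with
probability at most
\[
\binom n{m+1}\Bigl(\frac{2\delta^3m}n\Bigr)^m\le n(2e\delta^3)^m\le n\delta^{2m}.
\]
Let $V:=\E[|X|^n;\G]\ge4^{-n}$. By \eqref{eq:cancel} and \eqref{eq:tail},
\[
\E F(X)\le\sum_{\pi\text{ not light}}\E X[\pi]\le n\delta^{2m}V+\delta^{4n}.
\]
Using \eqref{eq:tail} again, and $2\delta^{4n}\le4^{-n}\delta^{2n}\le\delta^{2m}V$,
\[
\E[F(X);\G]\le n\delta^{2m}V+2\delta^{4n}\le2n\delta^{2m}V .
\]
Hence some outcome in $\G$ has $F(X)\le2n\delta^{2m}|X|^n$. By \eqref{eq:gap}, its
distribution $P_X$ is as required.\qed

\section{Proofs for the Count-Based Rule}
\label{app:rule}

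\begin{proof}[Proof of Lemma~\ref{lem:small}]
If $w=0$, then $h=p$. The logarithm in the definition of $f$ lies in
$[0,\lambda+\ln4]$, so $p\le f\le(\lambda+4)p$. Now let $w\ge\eps$, and put
\[
g:=\int_w^p\frac{p-x}{x}\,\iv{x\le\theta}\,dx
=p\ln^+\frac\theta w+\min\{w,\theta\}-p\ln^+\frac\theta p-\min\{p,\theta\},
\]
where the third term is $0$ at $p=0$. We have $f\ge g\ge0$, with $f=g$ when
$p\ge\eps/4$. If $\max\{p,w\}\le\theta$, then $g=p\ln(p/w)-p+w\ge h$, because
$p\ln(p/w)\ge2p-2\sqrt{pw}$. This proves the lower bounds.

For the upper bound there are three cases.
\begin{itemize}
\item If $p<\eps/4$, then $\psi(w)\le\ln^+(4\theta/\eps)$, so $f\le w\le4h$.
\item If $\eps/4\le p\le w$, then $f=g\le p\ln(p/w)-p+w\le(w-p)^2/w\le4h$.
\item If $p>w$, put $t:=\sqrt{p/w}>1$. The integral gives
\[
f=g\le(p-w)\min\{\lambda,2\ln t\}
=h\Bigl(1+\frac2{t-1}\Bigr)\min\{\lambda,2\ln t\}\le(\lambda+4)h.\qedhere
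\]
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recip}]
The Laguerre polynomial $\mathcal L_r(x)=\sum_{j=0}^r\binom rj(-x)^j/j!$ satisfies
$|\mathcal L_r(x)|\le e^{x/2}$ for all $x\ge0$ \cite[(7.21.3)]{szego}. Put
\[
\Gamma(p):=\mathcal L_r(2kp),\qquad\Phi(p):=(1-p)^k\,\Gamma(p),\qquad
q_z(p):=\frac{1-\Phi(p)/\Phi(-z)}{p+z}.
\]
Then $|\Phi(p)|\le1$ on $[0,1]$, while $\Phi(-z)\ge1+2krz\ge3$. So $q_z$ satisfies the
required inequalities. It remains to write it as the mean of a bounded function
of $k+r-1$ bits.

Start from
\[
\Phi(-z)-\Phi(p)=\Gamma(-z)\bigl[(1+z)^k-(1-p)^k\bigr]+(1-p)^k\bigl[\Gamma(-z)-\Gamma(p)\bigr].
\]
Dividing by $(p+z)\Phi(-z)$ gives
\begin{equation}\label{eq:expand}
q_z(p)=\sum_{j=0}^{k-1}\frac{(1-p)^j}{(1+z)^{j+1}}
+\sum_{i=0}^{r-1}\frac{(-1)^i\kappa_i}{\Phi(-z)}\,p^i(1-p)^k,
\qquad
\kappa_i:=\sum_{j=i+1}^r\binom rj\frac{(2k)^jz^{j-1-i}}{j!}.
\end{equation}
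Write $j=i+1+l$. From $\binom rj\le\binom r{i+1}\binom rl$ and $j!\ge(i+1)!\,l!$ we get
\[
0\le\frac{\kappa_i}{\Phi(-z)}\le\frac{\kappa_i}{\Gamma(-z)}
\le\binom r{i+1}\frac{(2k)^{i+1}}{(i+1)!}.
\]
To obtain $Q_z$, make two substitutions in \eqref{eq:expand}. In the first sum,
replace $(1-p)^j$ by $\iv{x_1=\dots=x_j=0}$. In the second, replace $p^i(1-p)^k$ by
$\iv{x_1+\dots+x_{k+i}=i}/\binom{k+i}i$. Each substitute has the mean of the term it
replaces, and uses at most $k+r-1$ bits. Since $\binom{k+i}i\ge k^i/i!$,
\[
|Q_z|\le k+k\sum_{i=0}^{r-1}\binom r{i+1}2^{i+1}=k3^r.\qedhere
\]
\end{proof}

\end{document}
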